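# SEPARATING SUPERPOSED DEFORMATIONS OF STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

Several uncorrelated stationary processes are warped, each by its own smooth map, and only their sum is observed. Does the covariance of the sum determine the warpings up to similarities? We suppose that, near the origin, each stationary covariance is a smooth function plus $|x|^h$ times a nonvanishing smooth function, and that no two warpings agree to infinite order at a point up to a similarity. The answer is yes, for any finite number of unknown sources, if the exponents $h$ are not integers in dimension one, and not even integers in higher dimensions. It is no for every odd exponent in dimension one: a sum of two warped Ornstein–Uhlenbeck processes can have the law of a sum of four others. In dimension one, with a known common noninteger exponent and bounds on the number and regularity of the sources, the deformation gradients can be estimated at a polynomial rate from independent realizations.

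*Key words and phrases.* Nonstationary processes, warping, source separation, identifiability, transport equation, web geometry.

**1. Introduction.** A microphone placed near a road rarely hears only one vehicle. It records a sum

$$X(x)=\sum_{j=1}^K Y_j(\theta_j(x)),\tag{1}$$

in which each stationary source $Y_j$ is warped by its own Doppler map $\theta_j$. With $x\in\mathbb R^2$, the same model describes textured surfaces seen through one another. Clerc and Mallat [3] treated a single source. Under a condition on its covariance at the origin, they showed that the covariance of $X$ fixes the warping up to an affine map. They also identified the deformation gradient, which is $\theta''/\theta'$ in dimension one, with the velocity of a fine-scale transport equation. We ask what remains of this when there are several sources, whose number and covariances are unknown.

At leading order, very little remains in dimension one. If every source has covariance close to $c(0)-|x|^h$, then small increments of $X$ have asymptotically the variance of those of one source, warped with

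$$\theta'=\Big(\sum_j(\theta_j')^h\Big)^{1/h}.\tag{2}$$

Each further order gives a new equation, but also brings in new unknown coefficients of the covariances. We prove that these equations nevertheless have only one solution, for smooth warpings without infinite-order contact and power singularities with noninteger exponents. Odd exponents are true exceptions in dimension one, and they include the widely used Matérn models of smoothness $1/2$, $3/2$ and $5/2$. These exceptions disappear in higher dimensions.

For one source, uniqueness is also studied in [14] and [15], and estimation in [1] and [11]. Warped sources are separated with several sensors in [10], and sums of warped kernels are fitted numerically in [5]. We know of no earlier uniqueness theorem for (1) with $K\ge2$. Our proof treats an ambiguity in (1) as an abelian relation of a planar web [13], and studies its singularities by differential algebra.

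Section 2 states the uniqueness theorem and the counterexamples. Section 3 presents the independence property of transport equations on which the theorem rests, and Section 4 turns to estimation. All proofs are in the appendices.

**2. Inverse problem.** Let $Y_1,\dots,Y_K$ be centered, mutually uncorrelated and wide-sense stationary, with $\mathbb E\{Y_j(x)Y_j^*(y)\}=c_j(x-y)$. We are given the covariance $c_X$ of a sum of deformations of these sources, and we seek the deformations. A tilde marks the objects attached to a second superposition $\tilde X$.

2.1. *Class of solutions.* A *warping* of a connected open set $U\subset\mathbb R^d$ is a $\mathbf C^\infty$ map $\theta:U\to\mathbb R^d$ whose Jacobian matrix satisfies $\det J_\theta>0$. The covariance of (1) is

$$c_X(x,y)=\sum_j c_j(u_j),\qquad u_j=\theta_j(x)-\theta_j(y).$$

We suppose that, near $0$,

$$c_j(x)=\alpha_j(x)-|x|^{h_j}\eta_j(x),\qquad h_j>0,\quad \eta_j(0)\neq0,\tag{3}$$

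where $\alpha_j$ and $\eta_j$ are $\mathbf C^\infty$. With $\alpha_j$ constant, this is a smooth version of the hypothesis in [3]. The Matérn covariance of smoothness $\nu\notin\mathbb Z$ satisfies (3) with $h=2\nu$. We call an exponent $h$ *admissible* if

$$h\notin\mathbb Z\quad\text{when }d=1,\qquad\qquad h\notin2\mathbb Z\quad\text{when }d\ge2.$$

A *similarity* is a map $x\mapsto b+Sx$, where $S$ is a positive multiple of a rotation. For $d=1$, the similarities form the stationarity-invariant group of [3]. For $d\ge2$, they are the part of that group which preserves the form (3). An anisotropic singularity $|Ax|^h$ is handled by absorbing $A$ into the warping.

Two warpings are *similar* if one is a similarity composed with the other. They *osculate* at a point if this holds for their Taylor series at that point. A family is *separated* if no two of its members osculate anywhere in $U$. For real-analytic warpings, this only means that no two are similar.

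THEOREM 2.1 (Uniqueness). *Let $X$ and $\tilde X$ be superpositions of $K$ and $\tilde K$ sources which satisfy* (3) *with admissible exponents. Suppose that each of the two families of warpings is separated. If $c_X=c_{\tilde X}$, or more generally if $c_X-c_{\tilde X}$ is $\mathbf C^\infty$ near the diagonal of $U\times U$, then $K=\tilde K$. After renumbering, there are similarities $b_j+S_jx$ such that*

$$\tilde\theta_j=b_j+S_j\theta_j\quad\text{on }U,\qquad \tilde h_j=h_j,$$

*and $\eta_j(x)$ has the same Taylor series at $0$ as $\|S_j\|^{h_j}\tilde\eta_j(S_jx)$.*

The set $U$ may be arbitrarily small, and the sources may all have the same covariance. Uncorrelated additive noise with a smooth covariance does not affect the conclusion. The smooth parts $\alpha_j$ are not determined in general, since a constant can be moved from one to another.

REMARK 2.1. The proof does not use positive definiteness, so it also applies to sums of warped variograms. It thus covers fractional Brownian motions with Hurst indices different from $1/2$, and isotropic fractional Brownian fields of any indices when $d\ge2$.

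2.2. *Ambiguous superpositions.* The next two examples show that uniqueness for one source does not in itself give uniqueness for several.

EXAMPLE 1. For $1\le p<q\le4$, define warpings of $\mathbb R$ and warped Ornstein–Uhlenbeck covariances by

$$\theta_{pq}(x)=x+\log(e^x+p)+\log(e^x+q),\qquad k_{pq}(x,y)=e^{-|\theta_{pq}(x)-\theta_{pq}(y)|}.$$

No two of these warpings are similar, and $1<\theta_{pq}'<3$.

PROPOSITION 2.1. *On all of $\mathbb R^2$,*

$$4k_{13}+4k_{24}=k_{12}+k_{34}+3k_{14}+3k_{23}.\tag{4}$$

*More generally, for each $\nu\in\{\frac12,\frac32,\dots\}$, there are two superpositions of Matérn sources of smoothness $\nu$ on $\mathbb R$ which have the same covariance. Their warpings are analytic and bi-Lipschitz, and no two warpings in the combined list are similar.*

Among Matérn models of noninteger smoothness, uniqueness for separated warpings therefore fails exactly when $d=1$ and $\nu$ is a half-integer. We do not treat even exponents, or the logarithmic singularities that arise for integer $\nu$.

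EXAMPLE 2. The other deformation studied in [3] is frequency modulation. A superposition now takes the form $X=\sum_je^{i\theta_j}Y_j$, and the quantities sought are the $\theta_j''$. Here no choice of a common carrier covariance gives uniqueness.

PROPOSITION 2.2. *There are finitely many real-analytic phases $\theta_j,\tilde\theta_l$ on $\mathbb R$, with pairwise distinct second derivatives, and weights $a_j,\tilde a_l>0$, with the following property. For every stationary covariance $c$, if the carriers have covariances $a_jc$ and $\tilde a_lc$, then $\sum_je^{i\theta_j}Y_j$ and $\sum_le^{i\tilde\theta_l}\tilde Y_l$ have the same covariance.*

**3. Transport and independence.** In this section $d=1$. Put

$$s=x-y,\qquad \tau=\partial_x+\partial_y,\qquad\delta=s\,\partial_x.$$

In the variables $(y,s)$, the commuting operators $\tau$ and $\delta$ differentiate with respect to position and log-scale. Wherever it is differentiable, the kernel $e_j=c_j(u_j)$ satisfies the exact transport equation

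$$\tau e_j=g_j\,\delta e_j,\qquad g_j(x,y)=\frac{\theta_j'(x)-\theta_j'(y)}{(x-y)\,\theta_j'(x)}.\tag{5}$$

On the diagonal, $g_j$ equals the deformation gradient $\gamma_j=\theta_j''/\theta_j'$. The scalogram equation of [3] is the fine-scale counterpart of (5).

3.1. *Independence of transported singularities.* We must decide whether solutions of (5) for different warpings can add up to zero. The following theorem answers this for formal power series. Complex coefficients are allowed, which is needed both for planar warpings and in Section 3.2.

THEOREM 3.1 (Independence). *Let $h\in\mathbb C\setminus\mathbb Z$. Let $\theta_1,\dots,\theta_K\in\mathbb C[[x]]$ be distinct, with $\theta_j(0)=0$ and $\theta_j'(0)=1$. If $\eta_1,\dots,\eta_K\in\mathbb C[[t]]$ satisfy*

$$\sum_{j=1}^K\Big(\frac{\theta_j(x)-\theta_j(y)}{x-y}\Big)^h\eta_j\big(\theta_j(x)-\theta_j(y)\big)=0\tag{6}$$

*in $\mathbb C[[x,y]]$, then every $\eta_j$ is zero.*

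An identity $\sum_jc_j(u_j)=0$ is called an abelian relation. Abel's elimination method turns it into linear differential equations (see [6], [13] and [16]), and Fazoli and Pereira [4] recently showed that abelian relations are Liouvillian. Such general results cannot exclude fractional powers. Indeed, if $u_j$ is replaced by its tangential approximation $s\,\theta_j'(y)$, then (2) gives a relation between $h$th powers for every $h$.

Our proof uses the exact form of $u_j$. In a shortest relation, the differential systems of all the terms have a common subsystem. Because $h$ is not an integer, this subsystem has a singular locus. The locus defines an algebraic curve on which every vector field $\partial_x/\theta_j'$ is regular. The curve must then be the projective line, where a direct calculation rules out the relation.

3.2. *Finite determination.* Suppose that all the sources have the same exponent $h$. Near $(0,0)$,

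$$c_X(x,y)=\sum_j\alpha_j(u_j)-|s|^hG(x,y),\qquad G=\sum_j(u_j/s)^h\eta_j(u_j).\tag{7}$$

The velocities $\gamma_j(0)$ have the weighted moments

$$\mu_r=\sum_j\eta_j(0)\,\theta_j'(0)^h\,\gamma_j(0)^r.$$

Since $G(0,0)=\mu_0$ and $\tau G(0,0)=h\mu_1$, a leading-order fit with one source returns the mean velocity $\mu_1/\mu_0$. The higher moments are determined by finitely many further derivatives, with no separation hypothesis.

THEOREM 3.2 (Finite determination). *For each $K$ and each noninteger $h>0$, there are integers $m,p\ge1$ with the following property. Consider two superpositions of at most $K$ sources of exponent $h$, whose warpings are $\mathbf C^{m+1}$ and whose functions $\eta_j,\tilde\eta_l$ are $\mathbf C^m$ near $0$. Then*

$$\max_{0\le r\le2K}|\mu_r-\tilde\mu_r|^p\le C\max_{|a|\le m}|\partial^a(G-\tilde G)(0,0)|.\tag{8}$$

*The constant $C$ depends only on $K$, $h$, a bound at $0$ for the derivatives of these orders, and a positive lower bound for $\theta_j'(0)$ and $\tilde\theta_l'(0)$.*

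**4. Estimation of superposed deformations.** We remain in dimension one and observe $X$ on $[-1,1]$.

4.1. *One realization.* One path need not even reveal the number of sources. The next proposition is a warped analogue of equivalence results in [2] and [18].

PROPOSITION 4.1. *Let $Y,Y_1,\dots,Y_K$ be independent centered real Gaussian processes with the same Matérn covariance, of smoothness $\nu\notin\mathbb Z$. Let the $\theta_j$ be warpings of a neighborhood of $[-1,1]$, and define $\theta$ by* (2) *with $h=2\nu$. Then $\sum_jY_j\circ\theta_j$ and $Y\circ\theta$ have mutually absolutely continuous laws on $[-1,1]$.*

4.2. *Independent realizations.* We therefore suppose that the recording can be repeated. Fix $K$, a noninteger $h>0$ and a bound $b$. Take $m,p$ from Theorem 3.2 and set $m'=m+\lceil h\rceil+1$. Let $\mathcal C$ be the class of superpositions of between $1$ and $K$ sources such that:

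- the decomposition (3) holds for $|x|\le1/b$, with exponent $h$;
- $\theta_j$, $\alpha_j$ and $\eta_j$ have $\mathbf C^{m'}$ norms at most $b$, and $\theta_j'\ge1/b$;
- the numbers $\eta_j(0)$ are real, of one sign, and of modulus at least $1/b$.

No further smoothness is required. The target is the set $\Gamma=\{\gamma_j(0)\}_j$.

From independent copies $X_1,\dots,X_n$ of $X$, form $\hat c_n(x,y)=n^{-1}\sum_iX_i(x)X_i^*(y)$. Fix a sequence in $\mathcal C$ whose covariances are dense among those of $\mathcal C$, in $\mathbf L^2([-1,1]^2)$. Select its first element whose covariance comes within $n^{-1/2}$ of minimizing the distance to $\hat c_n$. Let $\hat\Gamma_n$ be the set of deformation gradients of this element at $0$.

THEOREM 4.1 (Consistency). *If $X\in\mathcal C$ and $\mathbb E\|X\|^4_{\mathbf L^2[-1,1]}\le b$, then the Hausdorff distance satisfies*

$$\mathbb E\,d_H(\hat\Gamma_n,\Gamma)\le C(K,h,b)\,n^{-\kappa},\qquad\kappa=\frac1{4Kp(m+h+2)}.$$

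The sources need not be Gaussian. The proof gives no explicit values for $m$ and $p$, and we claim neither an optimal rate nor an efficient algorithm.

## APPENDIX A

**Proofs of Section 2.** We use Theorem 3.1, which is proved in Appendix B. Both appendices need the following standard fact.

LEMMA A.1. *Let $f_1,\dots,f_n$ be nonvanishing analytic functions on a connected open set, with rational logarithmic derivatives. If no ratio $f_i/f_j$ with $i\ne j$ is rational, they are linearly independent over the rational functions.*

PROOF. Divide a shortest relation by its first term, obtaining $1+\sum_{i>1}R_if_i/f_1=0$. Any partial derivative of this is a shorter relation, so its terms vanish. Each $R_if_i/f_1$ is then constant, a contradiction. □

LEMMA A.2. *Consider finitely many warpings $\theta_j$ of a ball, admissible exponents $h_j$, and functions $\eta_j$ smooth near $0$. Whenever $i\ne j$ and $h_i-h_j\in2\mathbb Z$, suppose that $\theta_i$ and $\theta_j$ are similar on no nonempty open subset. If $\sum_j|u_j|^{h_j}\eta_j(u_j)$ is smooth near the diagonal, then every $\eta_j$ has zero Taylor series at $0$.*

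PROOF. Let $Q_j(\omega)=|J_{\theta_j}(y)\omega|^2$. Pass to a smaller ball on which the warpings are injective and each pair $Q_i,Q_j$ is proportional either for all $y$ or for none. Put $i$ and $j$ in the same class if $Q_i,Q_j$ are proportional and $h_i-h_j\in2\mathbb Z$.

Fix $y$ and let $x=y+r\omega$, with $\omega\ne0$ and $r\downarrow0$. The $j$th term has an asymptotic expansion

$$\sum_{n\ge0}r^{h_j+n}\,Q_j(\omega)^{h_j/2}R_{j,n}(\omega),$$

where the $R_{j,n}$ are rational. A smooth kernel expands in integer powers of $r$, with polynomial coefficients. We claim that the sum over each class has zero expansion.

If $d\ge2$, a positive definite quadratic form has no repeated complex factor, and two nonproportional ones have no common factor. Lemma A.1 thus applies to the constant $1$ together with one function $Q_j^{h_j/2}$ from each class. Applying it to the coefficient of each power of $r$ proves the claim.

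If $d=1$, the powers of $r$ separate the smooth kernel and the different values of $h_j$ modulo $\mathbb Z$. The two classes $h+2\mathbb Z$ and $h+1+2\mathbb Z$ contribute multiples of $|\omega|^h\omega^n$ and $|\omega|^{h+1}\omega^{n-1}$ to the coefficient of $r^{h+n}$. These have opposite parities, so the claim holds again.

Now fix a class, containing the index $1$ say. Let $h$ be its smallest exponent, and absorb the polynomial $|x|^{h_j-h}$ into $\eta_j$. Take $\theta_1$ as the coordinate, so that all warpings in the class are conformal. The sum over the class is $|x-y|^hG(x,y)$, where

$$G=\sum_j\big(|u_j|/|x-y|\big)^h\eta_j(u_j).$$

In each case below, $|u_j|/|x-y|$ is smooth and positive, so $G$ is smooth. By the claim, all its derivatives vanish on the diagonal.

*Case $d=1$.* There is a point at which the $\theta_j''/\theta_j'$ are distinct, since equality on an interval implies similarity there. Move this point to $0$, and normalize the $\theta_j$ by similarities, changing the $\eta_j$ accordingly. The Taylor series of $G$ gives (6), and Theorem 3.1 applies.

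*Case $d=2$.* Identify $x,y$ with complex numbers $z,w$. The $\theta_j$ are holomorphic, and we choose a point and normalize as before. With $\Delta_j=u_j/(z-w)$, we obtain

$$\sum_j\Delta_j^{h/2}\,\bar\Delta_j^{h/2}\,\eta_j(u_j,\bar u_j)=0\qquad\text{in }\mathbb C[[z,w,\bar z,\bar w]].$$

The coefficient of each monomial in $\bar z,\bar w$ is a relation (6) with exponent $h/2\notin\mathbb Z$. Hence $\bar\Delta_j^{h/2}\eta_j(t,\bar u_j)=0$ in $\mathbb C[[t,\bar z,\bar w]]$. Setting $\bar w=0$ shows that the series $\eta_j$ is zero.

*Case $d\ge3$.* By Liouville's theorem, each $\theta_j$ is a Möbius map. Thus $|u_j|^2=|x-y|^2\lambda_j(x)\lambda_j(y)$, where $\lambda_j=\|J_{\theta_j}\|$. For $j\ne1$, the map is not a similarity, so it has a finite pole $p_j$, and $\lambda_j(y)$ is a multiple of $|y-p_j|^{-2}$. The poles are distinct, because maps with the same pole are similar.

Suppose that $n$ is the lowest degree occurring in the Taylor series of the $\eta_j$, and let $P_j$ be their parts of degree $n$. Then

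$$\sum_j\lambda_j(y)^hP_j\big(J_{\theta_j}(y)\omega\big)=0.$$

By analyticity, this holds at every $y\in\mathbb R^d$ other than the poles. Let $y\to p_j$ along a ray. On the ray, $J_{\theta_j}/\lambda_j$ is a constant orthogonal matrix $O$, so the $j$th term is $\lambda_j^{h+n}P_j(O\omega)$. The other terms stay bounded. Hence $P_j=0$ for all $j\ne1$, and then $P_1=0$, a contradiction. □

PROOF OF THEOREM 2.1. Every nonempty open subset of $U$ contains a ball on which any two of the $K+\tilde K$ warpings are either similar, or similar on no open subset. By separation, each similarity class has at most one member from each family.

In $c_X-c_{\tilde X}$, merge the singular terms $j$ and $l$ whenever $\tilde\theta_l=b+S\theta_j$ on the ball and $h_j-\tilde h_l\in2\mathbb Z$. To do so, write

$$|x|^{h_j}\eta_j(x)-|Sx|^{\tilde h_l}\tilde\eta_l(Sx)=|x|^{\min(h_j,\tilde h_l)}\eta(x),$$

with $\eta$ smooth. Lemma A.2 now applies. No term can be left unmerged, because $\eta_j(0)$ and $\tilde\eta_l(0)$ are nonzero. In a merged term, the vanishing of the series $\eta$ forces $h_j=\tilde h_l$ and the stated equality of Taylor series. This proves the theorem on the ball, for some permutation.

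For a permutation $\pi$, let $Z_\pi$ be the set of points of $U$ at which $\theta_j$ and $\tilde\theta_{\pi(j)}$ osculate for every $j$. These sets are closed in $U$, and they are disjoint by separation. Their union is dense, so it is $U$. Connectedness gives $Z_\pi=U$ for one $\pi$. Then $J_{\tilde\theta_{\pi(j)}}J_{\theta_j}^{-1}$ has zero derivative on $U$, and the similarities found on one ball are valid throughout $U$. □

PROOF OF PROPOSITION 2.1. By symmetry and continuity, we may take $x>y$. Then $k_{pq}=e^{y-x}r_pr_q$, where $r_p=(e^y+p)/(e^x+p)$. The map $p\mapsto r_p$ is fractional linear, so it preserves cross-ratios:

$$(r_1-r_3)(r_2-r_4)=4(r_1-r_2)(r_3-r_4).$$

Expanding this gives (4).

Now let $\nu=k+\frac12$. The same identity holds for each block $\{4i+1,\dots,4i+4\}$, $0\le i\le k$. Write it as $E_i(1)=0$, where $E_i(\lambda)=\sum a_{pq}(r_pr_q)^\lambda$ is a sum over the six pairs in the block. Expand

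$$e^{\lambda(y-x)}\prod_{i=0}^kE_i(\lambda)=\sum_Pa_Pe^{-\lambda u_P}.$$

Here $P$ consists of one pair from each block, and $u_P$ comes from the warping $\theta_P(x)=x+\sum_{p\in P}\log(e^x+p)$. The left side vanishes to order at least $k+1$ at $\lambda=1$. Therefore $\sum_Pa_Pu_P^ne^{-u_P}=0$ for $0\le n\le k$.

The Matérn covariance $c(t)$, at unit range, is $e^{-|t|}$ times a polynomial of degree $k$ in $|t|$. Hence $\sum_Pa_Pc(u_P)=0$. The positive and negative $a_P$ give the two superpositions. Finally, the functions $\theta_P'$ are distinct, lie between $1$ and $2k+3$, and tend to $1$ at $-\infty$. In particular, no two are proportional. □

PROOF OF PROPOSITION 2.2. For $P\subset\{1,\dots,6\}$, let

$$e^{i\theta_P(x)}=\prod_{p\in P}\frac{x-ip}{x+ip},\qquad\text{so that}\qquad\theta_P'(x)=\sum_{p\in P}\frac{2p}{x^2+p^2}.$$

The $\theta_P''$ are distinct. Over a common denominator, all the products lie in a complex vector space of dimension $7$. The $64$ Hermitian kernels $e^{i(\theta_P(x)-\theta_P(y))}$ therefore lie in a real vector space of dimension $49$, and satisfy a nontrivial real linear relation. Taking $x=y$ shows that its coefficients have both signs. Separate them by sign and multiply by $c(x-y)$. □

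## APPENDIX B

**Proofs of Section 3.** Let $M=\mathbb C((x))$ and $\mathcal O=\mathbb C[[x,y]]$, and let $\Omega$ be the fraction field of $\mathcal O$. The map $f\otimes g\mapsto f(x)g(y)$ embeds $B=M\otimes_{\mathbb C}M$ in $\Omega$, as the ring of kernels of finite rank. Let $F\subset\Omega$ be its fraction field. For a field $L$ with $\mathbb C\subset L\subset M$, put $B_L=L\otimes_{\mathbb C}M$, with fraction field $F_L$.

A *differential module* is a finite-dimensional $F$-vector space with commuting actions of $\partial_x,\partial_y$ that obey the Leibniz rule. Homomorphisms are $F$-linear maps commuting with these actions. The derivatives act in the usual way on the space $s^h\Omega$ of formal products. For $\theta_j\in x\mathbb C[[x]]$ with $\theta_j'(0)\neq0$, define the commuting operators

$$V_j=\frac{\partial_x}{\theta_j'(x)},\qquad T_j=\frac{\partial_x}{\theta_j'(x)}+\frac{\partial_y}{\theta_j'(y)}=\frac{\tau-g_j\delta}{\theta_j'(y)}.$$

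Making the same formal change of coordinate in $x$ and $y$ preserves $B$, $F$, $\Omega$ and $s^h\Omega$.

PROPOSITION B.1. *Let $h\in\mathbb C\setminus\mathbb Z$, and suppose that the numbers $\gamma_j(0)$ are distinct. If*

$$e_j\in s^h\Omega,\qquad T_je_j=0,\qquad e_1+\dots+e_K=0,\tag{9}$$

*then every $e_j$ is zero.*

PROOF OF THEOREM 3.1. The $j$th term $G_j$ of (6) satisfies $\tau G_j=g_j(\delta+h)G_j$. Substitute $(t+x,t+y)$ for $(x,y)$. This gives equations of the same form over the coefficient field $\mathbb C((t))$, for the series $\theta_j(t+x)-\theta_j(t)$. Their gradients at $x=0$ are the distinct elements $\gamma_j(t)$.

The field $\mathbb C((t))$ has characteristic zero and the cardinality of the continuum, so there is an embedding $\iota:\mathbb C((t))\to\mathbb C$ of abstract fields. Apply $\iota$ to all coefficients. Since $\iota(h)\notin\mathbb Z$, Proposition B.1 gives $G_j=0$, and hence $\eta_j=0$. □

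To prove Proposition B.1, suppose that (9) has a nonzero solution, and take one with $K$ minimal. Then $K\ge2$ and every $e_j\neq0$. Let $N_j$ be the $F$-span of $e_j$ and all its partial derivatives, and let $N=\sum_jN_j$. Put $R=\mathcal O\cap F$. The first lemma is Abel's elimination, carried out with (5).

LEMMA B.1. *The space $N$ is spanned by a finitely generated $R$-module which is stable under $\tau$ and $\delta$. In particular, $N$ is a differential module.*

PROOF. Let $\Lambda_n$ be the $R$-span of all $\delta^ke_j$ with $k\le n$. The ring $R$ contains the $g_j$ and is stable under $\tau,\delta$. By (5) and induction,

$$\tau^a\delta^{n-a}e_j\equiv g_j^a\,\delta^ne_j\pmod{\Lambda_{n-1}}.$$

Sum over $j$, with $n=K-1$ and $a=0,\dots,K-1$. The left sides sum to zero. The Vandermonde matrix $(g_j^a)$ is invertible over $R$, because the constant terms $\gamma_j(0)$ are distinct. Hence $\Lambda_{K-1}=\Lambda_{K-2}$, and this module is stable. Its $F$-span is stable under $\partial_x=\delta/s$ and $\partial_y=\tau-\delta/s$, so it equals $N$. □

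LEMMA B.2. *The intersection $W=N_1\cap\dots\cap N_K$ is nonzero.*

PROOF. Let $W_0$ be a simple submodule of $N$, and suppose that $W_0\not\subset N_j$. Then $W_0$ embeds in $N'=N/N_j$. Put $\hat N=\Omega\otimes_FN'$. Its submodule $\Omega\otimes_FW_0$ maps onto $s^h\Omega$, so $s^h\Omega$ is a composition factor of $\hat N$ over $\Omega$.

By Lemma B.1, $\hat N$ is spanned by a finitely generated $\mathcal O$-module stable under $\tau,\delta$. The bidual of this module is also stable. It is free, as is every finitely generated reflexive module over a regular local ring of dimension two.

Use the variables $(y,s)$, in which $\tau=\partial/\partial y$ and $\delta=s\,\partial/\partial s$. Solving a linear equation by power series in $y$ gives a basis killed by $\tau$. Since $\tau$ and $\delta$ commute, the matrix of $\delta$ in this basis has entries in $\mathbb C[[s]]$. Such a regular singular system is equivalent over $\mathbb C((s))$ to one with a constant matrix [17, Section 3.1].

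The composition factors of $\hat N$ are thus the $s^\lambda\Omega$, where $\lambda$ is an eigenvalue of that matrix. Each of them is also a quotient, by choosing a left eigenvector. By the Jordan–Hölder theorem, $\hat N$ maps onto $s^h\Omega$. The $e_i$ with $i\ne j$ generate $N'$, so their images form a nonzero solution of (9) with fewer terms. This contradicts minimality. Hence $W_0\subset N_j$ for every $j$. □

We next record three algebraic facts. The second is the usual argument for fields of definition in differential algebra; see [7].

(a) *Coefficients.* Inside $M((y))$, we have $F\cap L((y))=F_L$. The inclusion of $F_L$ is clear. Conversely, write an element of the intersection as $a=\sum m_ib_i/\sum m_ib_i'$, where $b_i,b_i'\in B_L$ and the $m_i\in M$ are linearly independent over $L$. Comparing coefficients of powers of $y$ gives $ab_i'=b_i$ for every $i$. Thus $a\in F_L$.

(b) *Fields of definition.* An ideal $I\subset B$ is *defined over* $L$ if it is generated by $I\cap B_L$. Choose a $\mathbb C$-basis $(w_i)$ of $M$, and a subfamily $(w_l(y))_{l\in J}$ which is a basis of $B/I$ over the first factor $M$. Then $I$ has the basis

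$$r_i=w_i(y)-\sum_{l\in J}m_{il}(x)w_l(y),\qquad i\notin J.$$

The $m_{il}$ generate the smallest field of definition $L$. Indeed, over any field of definition, the same $w_l$ are already a basis of the quotient.

If $T_jI\subset I$, then $V_jL\subset L$. To see this, note that $T_jr_i$ is $-\sum_l(V_jm_{il})w_l(y)$ plus an element of $B_L$. Modulo $I$, the latter is an $L$-combination of the $w_l(y)$, so $V_jm_{il}\in L$. Likewise, if $\partial_xI\subset I$, then the $m_{il}$ are constants. In that case $I$ is $0$ or $B$, since $B_{\mathbb C}$ is a field.

(c) *Divisors.* For $L\subset L'$, the ring $B_{L'}=L'\otimes_LB_L$ is free over $B_L$. Thus going-down holds, and extension of ideals commutes with intersections. In characteristic zero, radical ideals extend to radical ideals. If $L$ is algebraically closed in $L'$, primes extend to primes. If $L$ is finitely generated over $\mathbb C$, then $B_L$ is a regular Noetherian domain, being a localization of a smooth $M$-algebra.

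A *divisor* is a prime $\mathfrak p\subset B$ of height one. Take a finitely generated $L$ such that $\mathfrak q=\mathfrak p\cap B_L\ne0$. By going-down, $\mathfrak q$ has height one. Since $\mathfrak p$ is minimal over the radical ideal $\mathfrak qB$, a uniformizer at $\mathfrak q$ generates $\mathfrak pB_{\mathfrak p}$. Therefore $B_{\mathfrak p}$ is a discrete valuation ring, whose valuation extends that of $\mathfrak q$.

Conversely, let $\mathfrak q\subset B_L$ have height one. By going-down, a minimal prime of $\mathfrak qB$ contracts to a minimal prime of $\mathfrak qB_{L'}$, for every finitely generated $L'\supset L$. These contractions have height one, so the prime is a divisor over $\mathfrak q$. Thus $\mathfrak qB$ is the intersection of the divisors over $\mathfrak q$.

LEMMA B.3. *There is a formal coordinate $z$ in which $V_j=q_j(z)\,\partial_z$ for every $j$, where the $q_j$ are pairwise nonproportional polynomials of degree two and $q_j(0)\ne0$.*

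PROOF. *Step 1: a differential equation for $W$.* Fix $j$ and take $\theta_j$ as the coordinate, so that $V_j=\partial_x$ and $T_j=\partial_x+\partial_y$. The elements $V_j^ne_j$ span $N_j$ and are killed by $T_j$. Choose a basis among them, and relative to it take the reduced echelon basis $f=(f_i)$ of $W$. Each $T_jf_i$ lies in $W$ and has zero pivot coordinates, so $T_jf_i=0$. Write $V_jf=Af$, with $A$ a matrix over $F$. Commutation gives $T_jA=0$.

Let $L_j$ be the field generated over $\mathbb C$ by the coefficients of the entries of $A$ in $M((y))$. The matrix $A$ has entries in $F_{L'}$ for some finitely generated $L'$. Hence $L_j\subset L'$ is finitely generated, and by (a), $A$ has entries in $F_{L_j}$.

Comparing powers of $y$ in $T_jA=0$ shows that each entry has the form

$$a(x-y)=\sum_{n\ge0}a^{(n)}(x)\frac{(-y)^n}{n!},\qquad a\in M.$$

So $L_j$ is generated by the $a^{(n)}$, and is stable under $V_j$. Since $a^{(n)}(x-y)\in F$, we also have, in this coordinate,

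$$\varphi(x-y)\in F\qquad\text{for all }\varphi\in L_j.\tag{10}$$

*Step 2: singular divisors.* Call a divisor $\mathfrak p$ *regular* if $W$ is spanned by a finitely generated $B_{\mathfrak p}$-module stable under $\partial_x$. This depends neither on $j$ nor on the coordinate. Let $\Sigma$ be the set of the other divisors, and let $I$ be their intersection.

Choose $0\ne q\in B_{L_j}$ such that $qA$ has entries in $B_{L_j}$. Every divisor at which $A$ has no pole is regular, so all members of $\Sigma$ contain $q$. For $k\ge0$, consider the coordinates, in the basis $f$, of the elements

$$V_j^n(q^kf_i),\qquad n\ge0,\quad1\le i\le\dim W.\tag{11}$$

They lie in $B_{L_j}[1/q]$. A divisor $\mathfrak p\ni q$ is regular if and only if, for each large $k$, their valuations at $\mathfrak p$ are bounded below. Indeed, a stable spanning module contains the $q^kf_i$ for large $k$. Conversely, under such a bound, the elements (11) span a finitely generated stable module.

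This criterion depends only on $\mathfrak p\cap B_{L_j}$. By (c), $I$ is therefore the extension of an intersection of some of the minimal primes of $qB_{L_j}$. In particular, $I\ne0$, and $I$ is defined over $L_j$.

*Step 3: $\Sigma$ is not empty.* Suppose that it is, and choose $k$ large enough for all the finitely many minimal primes of $qB_{L_j}$. Since $B_{L_j}$ is normal, all coordinates in (11) then lie in $q^{-k'}B_{L_j}$ for a fixed $k'$.

Elements of $B$ have nonnegative $s$-adic order. So the order of $s^{-h}V_j^n(q^kf_1)$ is bounded below, uniformly in $n$. But $q^kf_1$ is a nonzero element of $s^h\Omega$, and $h\notin\mathbb Z$. Each differentiation therefore lowers its order by exactly one, a contradiction. Hence $I\neq B$.

*Step 4: an algebraic curve.* Let $\mathfrak p\in\Sigma$ have uniformizer $\pi$. Some entry of $A$ is $\pi^{-n}w$, with $n>0$ and $w$ a unit. As $T_j$ kills this entry, $nT_j\pi=\pi\,T_jw/w$. Thus $T_j\mathfrak p\subset\mathfrak p$, and this holds for every $j$.

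Let $L$ be the smallest field of definition of $I$. By (b) and the preceding steps,

$$L\ne\mathbb C,\qquad L\subset L_j,\qquad V_jL\subset L\qquad\text{for every }j.$$

The series $\rho=\theta_2'/\theta_1'$ is not constant, and

$$\frac{T_1}{\theta_2'(y)}-\frac{T_2}{\theta_1'(y)}=\frac{\rho(x)-\rho(y)}{\theta_2'(x)\theta_2'(y)}\,\partial_x.$$

By (b), no divisor is stable under $\partial_x$. Every $\mathfrak p\in\Sigma$ must therefore contain $\rho(x)-\rho(y)$.

Let $E$ be the algebraic closure of $\mathbb C(\rho)$ in $M$. By (c), $(\mathfrak p\cap B_E)B$ is a nonzero prime contained in $\mathfrak p$, so it equals $\mathfrak p$. Thus $I$ is defined over $E$, and $L\subset E$. As a subfield of $L_1$, the field $L$ is finitely generated. It is consequently the function field of a smooth projective complex curve $Z$, on which each $V_j$ is a nonzero rational vector field.

*Step 5: the vector fields have no poles.* This step is a form of the classical argument on first-order equations without movable branch points; see [9]. Again take $\theta_j$ as the coordinate. For $\varphi\in L$, the series $\varphi(x-y)$ has coefficients in $L$. By (10) and (a), it lies in $F_L$. Changing $y$ to $-y$ shows that $\varphi(x+y)$ does too.

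The substitution $(x,y)\mapsto(x+y,y)$ thus gives an automorphism of $F_L$ over $\mathbb C((y))$, that is, an automorphism of the curve $Z$ over that field. It preserves $V_j$. It has infinite order, because $\varphi(x+ny)\ne\varphi(x)$ for nonconstant $\varphi$ and $n\ge1$.

If $V_j$ had a pole, some positive power $\psi$ of the automorphism would fix it. At that point, the one-form dual to $V_j$ equals $d(\zeta^n)$, for a formal local parameter $\zeta$ and some $n\ge2$. Invariance gives $\psi(\zeta)^n=\zeta^n$. Then $\psi^n$ is the identity, a contradiction.

*Step 6: the projective line.* The $V_j$ are pairwise nonproportional, because the ratios $\theta_i'/\theta_j'$ are not constant. A projective curve with two independent regular vector fields has genus zero. Hence $L=\mathbb C(z)$ and $V_jz=q_j(z)$, with $\deg q_j\le2$.

Choose the generator so that $z(0)=0$ and no $V_j$ vanishes at $z=\infty$. Then $\deg q_j=2$. The series $q_j(z)=z'/\theta_j'$ has lower order than $z$. This forces $q_j(0)\ne0$, and then $z'(0)\ne0$. □

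PROOF OF PROPOSITION B.1. Use the coordinate of Lemma B.3, and multiply each $T_j$ by a constant to make $q_j$ monic. In the variables $(y,s)$,

$$T_j=q_j(y)\frac{\partial}{\partial y}+\big(q_j'(y)s+s^2\big)\frac{\partial}{\partial s}.$$

Expand $e_j=\sum_{n\ge n_j}a_{j,n}(y)s^{h+n}$, with $a_{j,n}\in\mathbb C((y))$ and $a_{j,n_j}\neq0$. Put $P_{j,n}=q_j^{h+n}a_{j,n}$. The equation $T_je_j=0$ becomes

$$P_{j,n}'=-(h+n-1)P_{j,n-1}.$$

Since $h\notin\mathbb Z$, the function $P_{j,n}$ is a polynomial of degree exactly $n-n_j$. For all large $n$, (9) therefore gives a relation between nonzero analytic germs,

$$\sum_jP_{j,n}(y)\,q_j(y)^{-h-n}=0.\tag{12}$$

Suppose that some $q_j$ has two simple roots. For each $i\ne j$, one of them is not a root of $q_i$, so $(q_i/q_j)^h$ is not rational. Group the terms of (12) whose ratios are rational. The $j$th term is alone in its group, which contradicts Lemma A.1.

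Thus $q_j=(y-b_j)^2$ for all $j$, with distinct $b_j$. Continue (12) analytically and let $y\to b_1$ along a ray. For large $n$, the first term is unbounded, because $n-n_1<2n+2\operatorname{Re}h$. All the other terms stay bounded. This is the final contradiction. □

PROOF OF THEOREM 3.2. Normalize the warpings to have value $0$ and derivative $1$ at $0$. This replaces $\eta_j(t)$ by $\theta_j'(0)^h\eta_j(\theta_j'(0)t)$, and changes neither $G$ nor $\mu_r$. Add zero sources until both lists have length $K$.

Regard the remaining Taylor coefficients of all these functions as countably many indeterminates. The Taylor coefficients $P_a$ of $G-\tilde G$ are polynomials in them, as are the differences $\mu_r-\tilde\mu_r$. For $|a|\le m$, the polynomial $P_a$ involves the warpings only to order $m+1$, and the $\eta_j,\tilde\eta_l$ only to order $m$.

At a common complex zero of all the $P_a$, group the terms whose formal warpings are equal. By Theorem 3.1, $\sum\eta_j=\sum\tilde\eta_l$ in each group. Hence $\mu_r=\tilde\mu_r$ at that zero, for every $r$.

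Hilbert's Nullstellensatz holds over $\mathbb C$ in countably many variables [8]: a polynomial which vanishes at all zeros of an ideal has a power in that ideal. So there are $m,p\ge1$ and polynomials $H_{r,a}$ such that

$$(\mu_r-\tilde\mu_r)^p=\sum_{|a|\le m}H_{r,a}P_a,\qquad0\le r\le2K.$$

Set to zero all indeterminates which occur only in the $H_{r,a}$. Evaluating at the Taylor coefficients of the given functions proves (8). □

## APPENDIX C

**Proofs of Section 4.**

PROOF OF PROPOSITION 4.1. Two centered Gaussian laws are equivalent if their reproducing kernel spaces consist of the same set of functions $H$, and the difference of their covariances lies in the Hilbert tensor product $H\otimes H$. This is a form of the Feldman–Hájek theorem; see [12].

On an interval, the Matérn space is the Sobolev space $H^\sigma$, with $\sigma=(h+1)/2$. Smooth changes of variable preserve it, and the space of a sum of kernels is the sum of their spaces. Both laws therefore have $H=H^\sigma[-1,1]$.

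By (7), the difference of the covariances is a smooth kernel minus $|s|^h(G-\tilde G)$. The function $G-\tilde G$ is smooth and symmetric, and it vanishes on the diagonal by (2). It is thus $s^2$ times a smooth function. Since $|s|^{h+2}$ is locally in $H^{h+1}$, the difference belongs to $H^{2\sigma}([-1,1]^2)$. This space is contained in $H\otimes H$, because $(1+\xi^2)^\sigma(1+\zeta^2)^\sigma\le(1+\xi^2+\zeta^2)^{2\sigma}$. □

PROOF OF THEOREM 4.1. We first show that any two members of $\mathcal C$ satisfy

$$d_H(\Gamma,\tilde\Gamma)\le C\varepsilon^{2\kappa},\qquad\varepsilon=\|c_X-c_{\tilde X}\|_{\mathbf L^2}.\tag{13}$$

The gradients are uniformly bounded, so only small $\varepsilon$ matters. On $[-r,r]^2$, for small $r$, Taylor's formula and (7) give

$$c_X-c_{\tilde X}=P-|s|^hQ+O(r^{m+1+h}).$$

Here $P$ is a polynomial of degree less than $m'$, and $Q$ is the Taylor polynomial of $G-\tilde G$ of degree $m$.

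Rescale to $[-1,1]^2$. Since $h\notin\mathbb Z$, the monomials and their products with $|s|^h$ are linearly independent. By equivalence of norms in finite dimension, each coefficient $Q_a$ of $Q$ satisfies

$$r^{m+h}|Q_a|\le C\big(\varepsilon/r+r^{m+1+h}\big).$$

Take $r=\varepsilon^{1/(m+h+2)}$, or let $r\to0$ if $\varepsilon=0$. Then $|Q_a|\le C\varepsilon^{1/(m+h+2)}$, and Theorem 3.2 gives

$$|\mu_k-\tilde\mu_k|\le C\varepsilon^{4K\kappa},\qquad0\le k\le2K.$$

The polynomial $\Pi(t)=\prod_l(t-\tilde\gamma_l(0))^2$ has degree at most $2K$, has bounded coefficients, and vanishes on $\tilde\Gamma$. Comparing moments therefore yields

$$\Big|\sum_j\eta_j(0)\,\theta_j'(0)^h\,\Pi(\gamma_j(0))\Big|\le C\varepsilon^{4K\kappa}.$$

The weights have one sign and are bounded away from zero. Hence $\operatorname{dist}(\gamma_j(0),\tilde\Gamma)^{2K}\le C\varepsilon^{4K\kappa}$ for each $j$. Exchanging the two superpositions proves (13).

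Finally, $\mathbb E\|\hat c_n-c_X\|^2_{\mathbf L^2}\le b/n$. The selected covariance lies within $2\|\hat c_n-c_X\|_{\mathbf L^2}+n^{-1/2}$ of $c_X$. The theorem follows from (13) and Jensen's inequality. □
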